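# The Arithmetic of Finite Termination in ℓ₁-Minimization, with Applications to Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman iteration solves the basis pursuit problem in finitely many steps, provided that its unconstrained subproblems are solved exactly. We determine when an exact solution can be reached, for all bounded real data, by matrix-vector products with rational coefficients and shrinkages alone. For an integer matrix $A$, the answer is governed by one integer $\Delta$, the product of the primes in the denominators of the solutions for integer data. A finitely terminating iteration needs $\log_2\Delta$ bits of coefficients, and a number of bits and steps polynomial in $\log\Delta$ and the size of $A$ suffices. For explicit matrices the lower bound is exponential. If coefficients are measured by the arithmetic operations that generate them, iterations of polynomial size exist for all $A$ if and only if the Shub–Smale hypothesis on factorials is false. For random quantized matrices with $m\ge C_0s\log(en/s)$ rows, polynomially many shrinkage steps recover every $s$-sparse signal with bounded measurements exactly. For the same matrices, when the quantization is fine and $s\gg\log n$, the Bregman subproblem requires exponential size.

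**Key words.** ℓ₁-minimization, basis pursuit, compressed sensing, shrinkage, finite termination, Shub–Smale hypothesis

**AMS subject classifications.** 90C25, 65K05, 68Q17

## 1. Introduction.

For a matrix $A\in\mathbb R^{m\times n}$ of rank $m$, consider the basis pursuit problem

$$\min_u\{\|u\|_1: Au=f\} \tag{1.1}$$

and its unconstrained relaxation

$$\min_u\ \mu\|u\|_1+\tfrac12\|Au-f\|_2^2. \tag{1.2}$$

Yin, Osher, Goldfarb, and Darbon [22] gave two methods for (1.1). Bregman iteration is exact after finitely many steps, but each step is an instance of (1.2). Linearized Bregman iteration uses only matrix-vector products and the componentwise operator $\operatorname{shrink}(y,\alpha)=\operatorname{sgn}(y)\max\{|y|-\alpha,0\}$, but in general it only approaches its limit. The same holds for the shrinkage solver that they apply to (1.2).

We ask whether one method can have both properties. We allow every *shrinkage iteration*

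$$w^0=0,\qquad w^{k+1}=\operatorname{shrink}(Ww^k+Bx+c,\ \alpha),\qquad u^k=Dw^k. \tag{1.3}$$

Here $x$ is the data, either $f$ or $(f,\mu)$, the state $w^k$ has any dimension $N$, and $\alpha\ge0$ is a vector of thresholds. The coefficients may depend on $A$ but not on $x$. Since a zero threshold leaves a component unchanged, (1.3) includes iterative soft thresholding, linearized Bregman iteration, the alternating direction method, and their preconditioned versions. A $K$-step scheme with varying coefficients, such as a learned one [10], has the form (1.3) with $K$ times as many components.

For rational coefficients we answer the question up to polynomials, and the answer is arithmetic. Fix an integer matrix $A$ and a union $\Omega$ of cones on which the solution is linear in the data. Let $\Delta$ be the product of the primes that occur in the denominators of the solutions for integer data in $\Omega$. We prove the following.

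1. An iteration that terminates on $\Omega$, after any number of steps, has at least $\log_2\Delta$ bits of coefficients. A number of bits and steps polynomial in $\log\Delta$ and the size of $A$ is sufficient. If we count the operations that generate the coefficients, the same holds with $\log\Delta$ replaced by the least number of operations that produce a nonzero multiple of $\Delta$ (Theorems 3.4 and 3.5).
2. For explicit $m\times(2m-1)$ matrices, both (1.1) and (1.2) need a number of bits exponential in $m$. When operations are counted, iterations of polynomial size exist for all $A$ if and only if the Shub–Smale hypothesis [20] is false (Theorem 3.6).
3. For random $\pm1$ and $b$-bit sensing matrices, the measurements of sparse signals have $\Delta\le2$. Sparse signals of arbitrary dynamic range are therefore recovered exactly in polynomially many steps. For (1.2) with the same matrices, $\log\Delta$ is exponential in $\min\{b,s\}$ once $b$ and the sparsity $s$ are large compared with $\log n$ (Theorem 4.1).

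In this sense the compressed sensing problem can be exponentially easier than the subproblem to which Bregman iteration reduces it.

Throughout, arithmetic is exact and the data are scaled to the unit cube. The polynomials in our upper bounds are large, and we do not propose the resulting iterations as practical solvers.

Section 2 reviews earlier work. Section 3 proves the characterization and the equivalence. Section 4 treats random sensing matrices, section 5 contains extensions, and section 6 concludes.

## 2. Background.

**2.1. Finite termination and exact networks.** Hale, Yin, and Zhang [11] proved finite identification properties and linear convergence of soft thresholding. Lai and Yin [16] proved global linear convergence of linearized Bregman iteration, and Yin and Osher [21] studied how Bregman iteration forgets errors in its subproblems. For learned iterations, linear rates are proved in [7]. Approximate sparse recovery by shallow networks is studied in [4].

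Finite termination of (1.3) is a question of exact representation by networks of rectified linear units (ReLU). Hertrich and Sering [13] constructed networks of polynomial size for maximum flows. They, and Hertrich and Loho [12], asked whether some efficiently computable piecewise linear function has no such network. The recent preprint [23] derives $(\max,+,-)$ circuits of polynomial size from efficient optimization, in particular for weighted matching. These circuits have integer slopes, so they belong to the case $\Delta=1$, and the discovery that branching can be removed in that setting is due to [23]. Our subject is the denominators, which ℓ₁-minimization cannot avoid.

Several ideas below come from elsewhere. Counting primes, and using the Shub–Smale hypothesis to bound the cost of inverting all integers in a range, appear in proof complexity [1, 2]. Primes are used for depth bounds on rational networks in [3]. Our upper bound uses the decomposition of Frank and Tardos [9], digit extraction as in [5], and a median of shifted copies as in [18]. To these we add integer projections, which keep unwanted primes out, and a way to divide by a data-dependent integer using only a short program for one of its multiples.

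**2.2. Straight-line programs and lattice algorithms.** For an integer $d$, let $\tau(d)$ be the least number of additions, subtractions, and multiplications that produce $d$ from $1$. Put

$$\tau^*(\Delta)=\min\{\tau(d): d\ne0,\ \Delta\mid d\}.$$

The *Shub–Smale hypothesis* says that $\tau^*(k!)$ is not bounded by a polynomial in $\log k$. It implies $\mathrm P_{\mathbb C}\neq\mathrm{NP}_{\mathbb C}$ [20]. It also implies that the permanent has no constant-free, division-free arithmetic circuits of polynomial size [6].

We use three classical polynomial-time algorithms.

- (A1) Given $y\in\mathbb Q^\nu$ and a rational $0<\varepsilon<1$, one can find $h\in\mathbb Z^\nu$ and an integer $1\le q\le2^{\nu^2}\varepsilon^{-\nu}$ with $\|qy-h\|_\infty\le\varepsilon$ [17].
- (A2) Given integer vectors, one can find an integer matrix $P=P^2$ whose range is their real span. Indeed, the Smith form algorithm [14] gives a unimodular $X$ whose first columns are a basis of the span, and $P=X\operatorname{diag}(I,0)X^{-1}$.
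- (A3) Rational linear and convex quadratic programs can be solved exactly [15, 19].

## 3. Exact solution by shrinkage.

**3.1. Formulations.** We work with a class of maps that contains the solution maps of (1.1) and (1.2). A family of maps $F_\iota:\mathbb R^\nu\to\mathbb R^n$, indexed by binary strings $\iota$, is *tractable* if the following hold.

1. $\mathbb R^\nu$ is covered by finitely many cones, called *pieces*, each defined by finitely many inequalities $a^\top x\ge0$ with $a\in\mathbb Z^\nu$. On each piece $F_\iota$ is given by a rational matrix. Pieces may have any dimension.
2. The dimensions $\nu,n$, and the bit length of each of these vectors and matrices, are bounded by a polynomial in $|\iota|$.
3. $F_\iota(x)$ is computable in polynomial time from $\iota$ and $x\in\mathbb Z^\nu$.

Let $F=F_\iota$ and let $\Omega$ be a nonempty union of pieces. We define

$$\Delta(F,\Omega)=\prod\{p\text{ prime}: p\text{ divides the denominator of an entry of }F(x)\text{ for some }x\in\Omega\cap\mathbb Z^\nu\}.$$

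An integer vector in the span of a piece is a difference of two integer vectors of the piece, as one sees by adding a large integer point of the relative interior. Hence, if $F=L$ on a piece $\mathcal C\subset\Omega$, then

$$Le\in\mathbb Z[1/\Delta]^n\qquad\text{for all }e\in\mathbb Z^\nu\cap\operatorname{span}\mathcal C. \tag{3.1}$$

An iteration (1.3) is *exact on* $\Omega$ if for each $x\in\Omega$ with $\|x\|_\infty\le1$ there is a $k$ with $u^k=F(x)$. No bound on $k$ is required. For rational coefficients we use two measures of size. The *bit size* is the total binary length of all coefficients. The *arithmetic size* is $N$ plus the least number of operations $+,-,\times,\div$ that generate all coefficients from $1$. The second measure allows preprocessing that creates exponentially long numbers.

Let $F_A(f)$ be the lexicographically smallest solution of (1.1). For $\mu>0$ let $G_A(f,\pm\mu)$ be the lexicographically smallest solution of (1.2), and let $G_A(f,0)=F_A(f)$. We write $A_S$ for the submatrix with columns $a_j$, $j\in S$. We call $S$ *certified* if these columns are independent and some vector $q$ satisfies

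$$a_j^\top q=1\quad(j\in S),\qquad|a_j^\top q|<1\quad(j\notin S). \tag{3.2}$$

**Lemma 3.1.** *The families $F_A$ and $G_A$, indexed by integer matrices of full row rank, are tractable. If $A$ is any real matrix of full row rank and $S$ is certified, then $G_A$ is linear on a full-dimensional cone, a piece when $A$ is integral, on which the solution is supported in $S$ and*

$$\partial u_S/\partial f=A_S^+:=(A_S^\top A_S)^{-1}A_S^\top.$$

*If $|S|=m$, the same holds for $F_A$.*

*Proof.* Let $u=F_A(f)$ have sign vector $\omega$ and support $S$. Let $U_\omega$ be the set of vectors $u'$ supported in $S$ with $\omega_ju_j'\ge0$ for all $j$. We claim that $F_A(Au')=u'$ for all $u'\in U_\omega$.

For small $t>0$ we have $u-tu'\in U_\omega$. Thus, for every $h$,

$$\|u+th\|_1\le\|u-tu'\|_1+t\|u'+h\|_1=\|u\|_1+t(\|u'+h\|_1-\|u'\|_1).$$

Order vectors lexicographically by $(\|u\|_1,u_1,\dots,u_n)$. If $Ah=0$ and $u'+h$ preceded $u'$, then $u+th$ would precede $u$. This proves the claim, and it follows that $A_S$ has independent columns.

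For each such $\omega$, let $\mathcal C_\omega$ be the set of $(f,\mu)$ for which the vector $u$ supported in $S$ with

$$u_S=(A_S^\top A_S)^{-1}(A_S^\top f-\mu\omega_S) \tag{3.3}$$

satisfies $u\in U_\omega$ and $\|A^\top(f-Au)\|_\infty\le\mu$. These are the optimality conditions of (1.2), and for $\mu=0$ they give $Au=f$.

The solutions of (1.2) share the value of $Au$, and they are exactly the solutions of (1.1) for that value. Hence (3.3) equals $G_A$ on $\mathcal C_\omega$, and these cones cover $\{\mu\ge0\}$. With their reflections in $\mu=0$ they serve as the pieces of $G_A$. Their slices $AU_\omega$ at $\mu=0$ serve as the pieces of $F_A$. Cramer's rule bounds the bit lengths, and (A3) gives polynomial-time evaluation.

If $S$ is certified, then $\mathbf 1_S$ is the unique solution of (1.1) for $f=A\mathbf 1_S$, so $\omega=\mathbf 1_S$ occurs. The point $(A\mathbf 1_S+q,1)$ is interior to $\mathcal C_\omega$: the conditions $a_j^\top(f-Au)=\mu$ for $j\in S$ hold identically, and all the others are strict there. If $|S|=m$, the cone $AU_\omega$ is full-dimensional too. ■

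**3.2. Motivation.** With one measurement, as in the example of [22, section 3.2], the solution of (1.1) is $f/a_j$ times a unit vector, and an algorithm can store the number $1/a_j$. In general each support has its own denominator. A fixed iteration only adds and multiplies its coefficients, so it cannot create a new prime in a denominator. The following matrices need exponentially many primes.

Let $r\ge2$, $\varepsilon=2^{-r}$, and $\eta_i=2^{i-1-r}$. Let $e_0,\dots,e_r$ be the unit vectors of $\mathbb R^{r+1}$. Let $A_r$ be $2^r$ times the matrix with columns

$$a_0=e_0-\varepsilon\sum_{i=1}^re_i,\qquad a_i^+=e_i+\eta_ie_0,\qquad a_i^-=-e_i\qquad(1\le i\le r).$$

It is an $(r+1)\times(2r+1)$ integer matrix of full row rank.

**Proposition 3.2.** *For both $F_{A_r}$ and $G_{A_r}$, with $\Omega$ the whole space, every odd prime $p\le2^r$ divides $\Delta$.*

*Proof.* For $I\subset\{1,\dots,r\}$, let $S$ consist of $a_0$, the $a_i^+$ with $i\in I$, and the $a_i^-$ with $i\notin I$. Put $\eta=\sum_{i\in I}\eta_i$ and

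$$q_0=\frac{1+\varepsilon(2|I|-r)}{1+\varepsilon\eta},\qquad q_i=1-\eta_iq_0\quad(i\in I),\qquad q_i=-1\quad(i\notin I).$$

Then $0<q_0\le3/2$. The chosen columns have inner product $1$ with $q$, and the others have inner products $\pm(1-\eta_iq_0)\in(-1,1)$.

Suppose that a combination of the chosen columns equals $te_0$, and let $u_0$ be the coefficient of $a_0$. Row $i\in I$ forces the coefficient of $a_i^+$ to be $\varepsilon u_0$, and row $i\notin I$ forces that of $a_i^-$ to be $-\varepsilon u_0$. Row $0$ then gives $(1+\varepsilon\eta)u_0=t$. Hence $S$ is certified, and $(A_r)_S^{-1}$ has the entry

$$\frac{2^{-r}}{1+\varepsilon\eta}=\frac{2^r}{4^r+\sum_{i\in I}2^{i-1}}.$$

As $I$ varies, the denominators run through $2^r$ consecutive integers. Lemma 3.1 and (3.1) finish the proof. ■

**3.3. Lower bounds.** We state the obstruction over a general ring, for use in section 5.

**Lemma 3.3.** *Let $\mathcal R\subset\mathbb R$ be a unique factorization domain, and let $0\ne d\in\mathcal R$. Suppose that the entries of $W,B,D$ are integral over $\mathcal R[1/d]$. Let $L$ be a matrix over the fraction field of $\mathcal R$, and let $V\subset\mathbb R^\nu$ be a subspace. If the set of $x$ for which some $u^k$ equals $Lx$ has positive measure in a translate of $V$, then $Le\in\mathcal R[1/d]^n$ for all $e\in V\cap\mathcal R^\nu$.*

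*Proof.* Each shrinkage selects one of three affine branches, with slope $0$ or $1$. Given $k$ and the selected branches, $u^k$ is an affine function of $x$. The entries of its linear part $M$ are integer polynomials in the entries of $W,B,D$.

There are countably many such functions, so one of them agrees with $Lx$ on a set of positive measure in the translate. For this one, $M=L$ on $V$. The entries of $Le=Me$ are then integral over $\mathcal R[1/d]$ and lie in its fraction field. This ring is integrally closed. ■

**Theorem 3.4.** *Let $F$ belong to a tractable family and let $\Delta=\Delta(F,\Omega)$. Every rational shrinkage iteration that is exact on $\Omega$ has bit size at least $\log_2\Delta$ and arithmetic size at least $\tau^*(\Delta)/5$. In particular, for $A=A_r$, an iteration that is exact on all data for (1.1) or for (1.2) has bit size at least $c_02^r$, with an absolute constant $c_0>0$.*

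*Proof.* Let $d$ be any common denominator of the coefficients. Lemma 3.3, applied with $\mathcal R=\mathbb Z$ to the span of each piece of $\Omega$, gives $\Delta\mid d$. Taking the product of the denominators proves the first bound.

A computation with $\ell$ rational operations can be carried out on numerators and nonzero denominators with $4\ell$ integer operations. Multiplying the denominators takes at most $\ell$ more. This proves the second bound. The last assertion follows from Proposition 3.2 and Chebyshev's estimate for the product of the primes. ■

*Remark.* The bound for $A_r$ also holds when $\mu>0$ is fixed and small, by taking $V=\mathbb R^m\times\{0\}$. The bit bound extends to algebraic coefficients written through their minimal polynomials, with $d$ the product of the leading coefficients.

Moreover, the proof of Lemma 3.3 does not depend on how the branches are selected. It applies equally to algorithms with stopping tests, restarts, hard thresholding, or backtracking by a fixed factor, and thus to Bregman iteration with a fixed-step shrinkage solver. It does not apply to a step that solves a linear system on the current support.

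**3.4. Upper bounds.** We now show that there is no other obstruction.

**Theorem 3.5.** *Let $F=F_\iota$ belong to a tractable family, let $\Delta=\Delta(F,\Omega)$, and let $\beta\ge1$ be an integer. There are rational shrinkage iterations and integers $K$ such that*

$$\|u^k-F(x)\|_\infty\le2^{-\beta}\operatorname{dist}_\infty(x,\Omega)\qquad\text{for all }k\ge K,\ \|x\|_\infty\le1, \tag{3.4}$$

*with either of the following bounds.*

1. *$K$ and the arithmetic size are polynomial in $|\iota|+\beta+\tau^*(\Delta)$.*
2. *$K$ and the bit size are polynomial in $|\iota|+\beta+\log\Delta$.*

*Given any positive multiple $d_0$ of $\Delta$, an iteration satisfying (3.4) can be constructed in time polynomial in $|\iota|+\beta+\log d_0$. The polynomials depend only on the family.*

*Proof.* We first build a *program*. This is a list of real variables that begins with $x_1,\dots,x_\nu$, in which each later variable is a constant linear combination of two earlier ones or the positive part $t_+$ of an earlier one. Programs can form maxima, minima, and absolute values.

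*Step 1: discrete computation at a variable scale.* Let $\sigma\ge0$ be a variable. A bit $\gamma$ is *held at scale* $\sigma$ if $\gamma\sigma$ is a variable. Since $\min$ implements AND and subtraction from $\sigma$ implements NOT, a program can evaluate a Boolean circuit on such bits with constant overhead. It can therefore run any polynomial-time algorithm on them. Also,

$$\gamma\sigma'=\min\{\gamma\sigma,\sigma'\}\quad\text{if }0\le\sigma'\le\sigma, \tag{3.5}$$

$$\gamma t=\max\{\min\{t,R\gamma\sigma\},-R\gamma\sigma\}\quad\text{if }|t|\le R\sigma. \tag{3.6}$$

By (3.5), bits can be passed to a smaller scale. By (3.6) and binary expansion, a variable bounded by a known multiple of $\sigma$ can be multiplied by an integer held at scale $\sigma$.

*Step 2: division.* Let $g_0=1,g_1,\dots,g_\ell=d>0$, with $\ell\ge1$, be a fixed computation using $+,-,\times$. Let a positive integer $\kappa$ be held at scale $\sigma$, and let $|t|\le R\sigma$. We claim that a program of length polynomial in $\ell$ and the number of bits of $\kappa$ computes

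$$\frac{\lfloor d/\kappa\rfloor}{d}\,t. \tag{3.7}$$

This equals $t/\kappa$ if $\kappa\mid d$, and it is always within $|t|/d$ of $t/\kappa$. The difficulty is that $\lfloor d/\kappa\rfloor$ may have exponentially many bits.

Write $g_j=\kappa Q_j+r_j$, where $Q_0=0$, $r_0=1$, and $0\le r_j<\kappa$ for $j\ge1$. According as $g_j=g_a\pm g_b$ or $g_j=g_ag_b$, we have

$$Q_jt=Q_at\pm Q_bt+\frac{r_a\pm r_b-r_j}{\kappa}\,t
\qquad\text{or}\qquad
Q_jt=g_b(Q_at)+r_a(Q_bt)+\frac{r_ar_b-r_j}{\kappa}\,t .$$

The residues and the displayed fractions are integers of absolute value at most $\kappa+2$. A Boolean circuit finds them by arithmetic modulo $\kappa$. The large factor $g_b$ is a constant of the program. Since $|Q_jt|\le R\sigma\sum_lg_l^2$, Step 1 applies to all the other products. Thus the program forms the variables $Q_jt$ in order, without ever forming $Q_j$, and multiplies the last by the constant $1/d$.

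*Step 3: decomposition of the data.* Let $H$ be a power of two, of polynomial bit length, such that $\|a\|_1\le H$ for every inequality defining a piece. Put

$$\Lambda=2^{\nu^2}(4H)^\nu,\qquad E=4H\Lambda.$$

Start with $y_1=x$. At stage $i$, let $\sigma_i=\|y_i\|_\infty$. If $\sigma_i>0$, take any $n_i\in\mathbb Z^\nu$ with

$$\|y_i/\sigma_i-n_i/E\|_\infty\le1/E. \tag{3.8}$$

Apply (A1) to $n_i/E$ with $\varepsilon=1/(4H)$. This gives $1\le q_i\le\Lambda$ and $h_i\in\mathbb Z^\nu$ with $\|q_iy_i/\sigma_i-h_i\|_\infty\le1/(2H)$. Set

$$y_{i+1}=q_iy_i-\sigma_ih_i,\qquad v_i=2H\Lambda\,v_{i-1}+h_i,\qquad v_0=0.$$

Then $\|h_i\|_\infty\le\Lambda$ and $\sigma_{i+1}\le\sigma_i/(2H)$. A coordinate in which $y_i/\sigma_i$ is $0$ or $\pm1$ vanishes in $y_{i+1}$. The supports therefore decrease strictly, and $y_{\rho+1}=0$ after $\rho\le\nu$ stages.

Let $a\in\mathbb Z^\nu$ with $\|a\|_1\le H$, and suppose that $j$ is the first index with $a^\top h_j\ne0$. Then

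$$q_1\cdots q_j\,a^\top x=\sigma_j\,a^\top h_j+a^\top y_{j+1},\qquad|a^\top y_{j+1}|\le\sigma_j/2.$$

Moreover, $a^\top v_i$ is zero for $i<j$ and has the sign of $a^\top h_j$ for $i\ge j$. Consequently,

$$a^\top v_i<0\quad\Longrightarrow\quad a^\top x\le-\sigma_i/(2\Lambda^\nu).$$

It follows that for every piece $\mathcal C$ and every $i\le\rho$,

$$v_i\notin\mathcal C\quad\Longrightarrow\quad\operatorname{dist}_\infty(x,\mathcal C)\ge\frac{\sigma_i}{2H\Lambda^\nu}. \tag{3.9}$$

In particular, a piece that contains $x$ contains all the $v_i$.

*Step 4: assembling the value.* We cannot divide by the $q_i$, whose prime factors are uncontrolled. Instead let $V_i$ be the span of $v_1,\dots,v_i$, which is also the span of $h_1,\dots,h_i$. Let $P_i$ be the integer projection onto $V_i$ given by (A2), with $P_0=0$. Define $z_i=(I-P_{i-1})x$. Since $V_{i-1}\subset V_i$ and $y_i-q_1\cdots q_{i-1}x\in V_{i-1}$, we have

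$$z_{i+1}=(I-P_i)z_i,\qquad q_1\cdots q_{i-1}\,z_i=(I-P_{i-1})y_i. \tag{3.10}$$

Hence $z_{\rho+1}=0$ and $x=\sum_{i\le\rho}P_iz_i$. If $F=L$ on a piece containing $x$, then

$$F(x)=\sum_{i\le\rho}M_iz_i,\qquad M_i=LP_i.$$

We need not know $L$. The matrix $M_i$ is obtained by linear algebra from $P_i$ and the values $Lv_j=F(v_j)$, $j\le i$. Let $\kappa_i$ be the least common denominator of its entries.

Thus $q_i,h_i,P_i,\kappa_i$, and $\kappa_iM_i$ are computable in polynomial time from $\iota,n_1,\dots,n_i$. Choose a power of two $\Theta$, of bit length polynomial in $|\iota|$, that bounds $\kappa_i$ and the $\ell_\infty$ operator norms of $I-P_i$ and $\kappa_iM_i$. By (3.10),

$$\|z_i\|_\infty\le\Theta\sigma_i,\qquad\|\kappa_iM_iz_i\|_\infty\le\Theta^2\sigma_i. \tag{3.11}$$

Let $d_0$ be a nonzero multiple of $\Delta$. Put $d=(2d_0)^J$, where $J$ is the least even integer with $2^J\ge2^{\beta+1}\nu H\Lambda^\nu\Theta^2$. Every positive integer at most $\Theta$ whose prime factors divide $\Delta$ is a divisor of $d$. Our candidate output is

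$$\hat u=\sum_{i\le\rho}\frac{\lfloor d/\kappa_i\rfloor}{d}\,\kappa_iM_iz_i. \tag{3.12}$$

If every $\kappa_i$ divides $d$, then $\hat u=F(x)$. Otherwise let $i$ be the first index with $\kappa_i\nmid d$. By (3.11),

$$\|\hat u-F(x)\|_\infty\le\frac{\nu\Theta^2\sigma_i}{d}\le2^{-\beta}\frac{\sigma_i}{2H\Lambda^\nu}.$$

No piece $\mathcal C'\subset\Omega$ contains all of $v_1,\dots,v_i$. If one did, its matrix $L'$ would satisfy $M_i=L'P_i$, and (3.1) would give $\kappa_i\mid d$. Since the $\sigma_j$ decrease, (3.9) yields $\operatorname{dist}_\infty(x,\Omega)\ge\sigma_i/(2H\Lambda^\nu)$. So $\hat u$ obeys the bound (3.4), for every choice of the $n_i$ in (3.8).

Suppose that $n_i$ is held at scale $\sigma_i$. The vectors $n_1,\dots,n_{i-1}$ are brought to this scale by (3.5). By (3.11) and Steps 1 and 2, a program then computes $y_{i+1}$, $z_{i+1}$, and the $i$th term of (3.12). We always run $\nu$ stages. When $\sigma_i=0$, the vectors $y_i,z_i$ and all bits at that scale are zero, so the stage contributes zero.

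*Step 5: reading the digits.* It remains to produce $n_i$. Fix $0<\xi<1/2$. For each coordinate $t$ of $y_i$, use binary search to find the least integer $j\in(-E,E]$ with $Et-j\sigma_i\le\xi\sigma_i$. These integers satisfy (3.8). With $g=Et-j\sigma_i$, we implement each test by

$$\min\{\sigma_i,\ (g/\xi-\sigma_i)_+\}.$$

This is the bit of the statement $g>\xi\sigma_i$, held at scale $\sigma_i$, unless $\xi\sigma_i<g<2\xi\sigma_i$. Call a run *clean* if this exception never occurs.

At the first exception, $g$ and $\sigma_i$ are values at $x$ of integer linear forms with coefficients at most $\Gamma=2E(2\Lambda)^\nu$ in absolute value. This follows from the recursion for $y_i$, because $\sigma_i$ is a coordinate of $\pm y_i$. The number $\Gamma$ does not depend on $\xi$.

Put $\Xi=\nu\cdot\nu!\,\Gamma^\nu$. We claim that the nonzero absolute values of all such forms at $x$ lie in at most $\nu$ intervals $[t/\Xi,t]$. Otherwise a greedy choice gives forms with absolute values $t_1,\dots,t_{\nu+1}>0$ and $t_{j+1}<t_j/\Xi$. By Cramer's rule these forms satisfy a nontrivial integer relation with coefficients at most $\nu!\,\Gamma^\nu$. At $x$, the first nonzero term of the relation exceeds the sum of the others in absolute value, which is impossible.

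The positive ratios $g/\sigma_i$ therefore lie in at most $\nu^2$ intervals $[t/\Xi,t\Xi]$. Take $2\nu^2+1$ copies of the program, with $\xi_l=(4\Xi^2)^{-l}$ for $1\le l\le2\nu^2+1$. Each interval meets at most one window $(\xi_l,2\xi_l)$. Hence, for every $x$, a majority of the runs are clean. The coordinatewise median of the outputs, which a sorting network computes with maxima and minima, obeys the bound (3.4).

*Step 6: conversion to (1.3).* Let the resulting program have length $T$, and let the integer $Z\ge1$ bound its constants. On the unit cube every variable is at most $R=(2Z)^T$ in absolute value. Store each variable $t$ in two state components, $t_+/R$ and $(-t)_+/R$. Since

$$t_+=\operatorname{shrink}(t+1,1)\qquad\text{for }t\ge-2,$$

each component is a shrinkage of an affine function of $x$ and the earlier components. We obtain (1.3) with $N=2T$ and $W$ strictly lower triangular. By induction, component $j$ is correct at all steps $k\ge j$, so $K=N$ suffices.

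The length $T$ is polynomial in $|\iota|$, $\beta$, and the length of the computation of $d_0$. Each coefficient is obtained from the $g_j$ and from numbers of polynomial bit length by polynomially many operations. Choosing $d_0$ with $\tau(d_0)=\tau^*(\Delta)$ proves part 1. If $d_0$ is instead computed from its binary digits by Horner's rule, all coefficients have bit length polynomial in $|\iota|+\beta+\log d_0$, and the construction takes polynomial time. Choosing $d_0=\Delta$ proves part 2. ■

**3.5. Equivalence to a problem of Shub and Smale.** In bit size the question is now settled unconditionally. In arithmetic size it coincides with a known open problem.

**Theorem 3.6.** *The following are equivalent.*

1. *The Shub–Smale hypothesis is false.*
2. *For every integer $A$ of full row rank, some shrinkage iteration is exact for $F_A$ on all data and has arithmetic size polynomial in the bit length of $A$.*
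3. *The same holds for $G_A$.*
4. *Every tractable family has shrinkage iterations that are exact on all data, with polynomial arithmetic size and polynomially many steps.*

*Proof.* For a tractable family, $\Delta$ divides $(2^T)!$ for some $T$ polynomial in $|\iota|$. So statement 1 implies statement 4 by Theorem 3.5. Statement 4 implies statements 2 and 3 by Lemma 3.1.

Assume statement 2 or 3 and apply it to $A_r$. By Theorem 3.4 and Proposition 3.2, some $d\neq0$ with $\tau(d)$ polynomial in $r$ is divisible by all odd primes up to $2^r$. The exponent of a prime in $k!$ is less than $k$. Hence $(2d)^{2^r}$ is a multiple of $k!$ for every $k\le2^r$, and it costs only $r+1$ further operations. This gives statement 1. ■

*Remark.* The programs of section 3.4 are ReLU networks that are valid on all of $\mathbb R^\nu$, and Lemma 3.3 holds for ReLU networks with the same proof. For tractable families, the question of [12, 13] therefore stands as follows. If the bits of rational weights are counted, $F_{A_r}$ is a polynomial-time map that needs networks of exponential size. If the operations generating the weights are counted, a family needing superpolynomial size exists exactly when the Shub–Smale hypothesis holds. If only neurons are counted, the existence of such a family would imply that hypothesis, and hence $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$.

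## 4. Results for compressed sensing matrices.

We take independent entries, uniformly distributed on $\{\pm1,\pm3,\dots,\pm(2^b-1)\}$. The case $b=1$ gives Bernoulli matrices. Below, $C_0$ and $c_0$ are positive absolute constants, and

$$n\ge2m,\qquad m\ge C_0\,s\log(en/s),\qquad s\ge1. \tag{4.1}$$

We use two standard facts. For these matrices, and for Gaussian matrices, every $s$-sparse $\bar u$ is the unique solution of (1.1) with $f=A\bar u$, with probability at least $1-2e^{-c_0m}$ [8, Chapter 9]. Uniqueness of the solution $\mathbf 1_S$ implies that $S$ is certified [8, section 4.4].

**Theorem 4.1.** *Assume (4.1) and $1\le b\le m$.*

1. *With probability at least $1-C_0e^{-c_0m}$, the matrix $A$ has rank $m$ and the following holds. A shrinkage iteration, constructed from $A$ in polynomial time, satisfies*
$$\|u^k-F_A(f)\|_\infty\le2^{-n}\|f-A\bar u\|_\infty$$
*for all $k\ge K$, all $\|f\|_\infty\le1$, and all $s$-sparse $\bar u\in\mathbb R^n$, where $K$ is polynomial in $n$. In particular, $u^K=\bar u$ when $f=A\bar u$.*
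2. *Let $X=\min\{2^b,\binom ns\}^{1/2}$. With probability at least $1-C_0e^{-c_0m}-C_0n^2/X$, every rational shrinkage iteration that is exact for (1.2) on the data with $s$-sparse solutions has bit size at least $c_0X$.*

*Proof.* Part 1. Consecutive odd integers are incongruent modulo an odd prime $p$. So an entry of $A$ takes any given value, or lies in any given class modulo $p$, with probability at most $1/2$. It follows that row $i$ lies in the span of the earlier rows with probability at most $2^{-(n-i+1)}$. Hence $\operatorname{rank}A=m$ with probability at least $1-2^{-m}$.

Fix a set $S$ of $s$ columns and a set $I$ of $s$ rows. Condition on the submatrix $A_{I,S}$, and suppose that it is nonsingular. Its determinant is at most $s!\,2^{bs}$ in absolute value, so it has at most $2m^2$ prime factors. Only modulo these primes can $A_S$ lose rank.

Fix an odd one, and reveal the other $m-s$ rows of $A_S$ one at a time. While the rank modulo $p$ is below $s$, each row raises it with probability at least $1/2$. Since $m-s\ge4s$, Hoeffding's inequality bounds the probability that the rank stays below $s$ by $e^{-(m-s)/8}$. The union bound over $S$, $I$, and $p$ is

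$$2m^2\binom ns^2e^{-(m-s)/8}\le C_0e^{-c_0m}.$$

On the event of uniform recovery, each $A_S$ has some nonsingular $s\times s$ submatrix. So, with the stated probability, each $A_S$ has rank $s$ modulo every odd prime.

Let $\Omega$ be the set of vectors $A\bar u$ with $\bar u$ $s$-sparse. It is a union of pieces $AU_\omega$. If $A\bar u$ is an integer vector and $p$ is an odd prime, Cramer's rule with a minor not divisible by $p$ shows that $p$ divides no denominator of $\bar u$. Therefore $\Delta(F_A,\Omega)$ divides $2$. Apply Theorem 3.5 with $d_0=2$ and $\beta=n$.

Part 2. We may assume that $X\ge C_0n^2$. Write $\Gamma_S=A_S^\top A_S$. On the event of full row rank and uniform recovery, every $S$ of size $s$ is certified. Let $\Omega$ be the union of the corresponding pieces of $G_A$. By Lemma 3.1 and (3.1), $A_S^+$ has entries in $\mathbb Z[1/\Delta]$. So does $\Gamma_S^{-1}=A_S^+(A_S^+)^\top$. Hence every prime factor of every $\det\Gamma_S$ divides $\Delta$.

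Fix a prime $p\in(X/2,X]$. The law of $A$ modulo $p$ is within $mnp2^{-b}\le n^2/X$ of the uniform law in total variation. We therefore compute with a uniform matrix over $\mathbb F_p$.

Let $j\in S$ and $|S|\le s$. Condition on all columns except $a_j$, and suppose that $\Gamma_{S\setminus j}$ is nonsingular. Then $\det\Gamma_S/\det\Gamma_{S\setminus j}$ is a quadratic form in $a_j$ of rank $r=m-|S|+1\ge4$. A quadratic form of rank $r$ over $\mathbb F_p$ vanishes with probability within $p^{-r/2}$ of $1/p$, by diagonalization and the evaluation of Gauss sums. Thus

$$\Pr(\det\Gamma_S=0\mid a_l,\ l\ne j)=\frac{1+O(1/p)}{p}. \tag{4.2}$$

For $|S|=s$, let $\mathcal E_S$ be the event that $\Gamma_S$ is singular and every $\Gamma_{S\setminus j}$ is nonsingular. Adding the columns one at a time, (4.2) shows that $\Gamma_S$ has corank exactly one with probability at least $(1-O(s/p))/p$.

The law of $\Gamma_S$ is invariant under congruence, so its kernel is then a uniformly random line. With probability at least $1-s/p$, this line is spanned by a vector $v$ without zero entries. The adjugate of $\Gamma_S$ is a nonzero multiple of $vv^\top$, so in that case $\mathcal E_S$ holds. Hence

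$$\Pr(\mathcal E_S)\ge\frac{1-O(s/p)}p .$$

For $S'\ne S$, applying (4.2) to $S'$ and some $j\in S'\setminus S$ gives $\Pr(\mathcal E_S\cap\mathcal E_{S'})\le\Pr(\mathcal E_S)(1+O(1/p))/p$. The second moment inequality now yields

$$\Pr\Big(\bigcup_S\mathcal E_S\Big)\ge\frac{1-O(s/p)}{1+O(1/p)+p/\binom ns}\ge1-O(s/X).$$

For the original matrix, $p$ therefore divides some $\det\Gamma_S$ except with probability $O(n^2/X)$. By Markov's inequality, at least half of the primes in $(X/2,X]$ do so, except with probability $O(n^2/X)$. Chebyshev's estimates give $\log_2\Delta\ge c_0X$, and Theorem 3.4 applies. ■

For example, if $b=m$ and $s/\log n\to\infty$, both parts hold with probability tending to one, and the lower bound is at least $c_02^{s/2}$. The reason for the gap is that sparse recovery may use any left inverse of $A_S$, and one exists whose denominators are powers of two. Problem (1.2) prescribes the left inverse $A_S^+$.

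## 5. Extensions.

**5.1. Gaussian matrices.** For a real matrix $A$, it is natural to allow coefficients that are algebraic functions of its entries. Examples are the step size $\|A\|_2^{-2}$ and the entries of $(I+A^\top A)^{-1}$. These satisfy polynomial equations whose coefficients have degree $O(n)$ in $A$. Degree now plays the part of bit length.

**Theorem 5.1.** *Assume (4.1), and let $A$ have independent standard Gaussian entries. With probability at least $1-2e^{-c_0m}$, the following holds. Suppose that an iteration (1.3) is exact for (1.2) on the data with $s$-sparse solutions, and that each entry of $W,B,D$ is a root of a nonzero polynomial with coefficients in $\mathbb Q[A]$. Then the degrees in $A$ of the leading coefficients of these polynomials sum to at least $\binom ns$.*

*Proof.* Almost surely the entries of $A$ are algebraically independent, so $\mathcal R=\mathbb Q[A]$ is a polynomial ring. Let $d$ be the product of the leading coefficients. On the event of uniform recovery, Lemmas 3.1 and 3.3 show that $A_S^+$ has entries in $\mathcal R[1/d]$ whenever $|S|=s$. As in section 4, $\det\Gamma_S$ is then a unit of $\mathcal R[1/d]$, so its irreducible factors divide $d$.

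The connected group $GL_s(\mathbb C)$, acting on the columns in $S$, preserves the hypersurface $\det\Gamma_S=0$. It therefore preserves each irreducible component. Since the group contains the column permutations, each irreducible factor depends on all columns in $S$, and on no others. Different sets $S$ thus give different factors of $d$. ■

**5.2. Superlinear convergence.** Below the size threshold, even superlinear convergence fails.

**Theorem 5.2.** *Let $F$ belong to a tractable family. Suppose that a rational iteration (1.3) has bit size less than $\log_2\Delta(F,\Omega)$, and let $d$ be the product of its denominators. There is a piece $\mathcal C\subset\Omega$ such that, for almost every $x\in\mathcal C$ with respect to Lebesgue measure on its span,*

$$\liminf_{k\to\infty}\|u^k-F(x)\|_\infty^{1/k}\ge3^{-N}/d.$$

*Proof.* Since $\Delta\nmid d$, there are a piece $\mathcal C\subset\Omega$ with matrix $L$, an integer vector $e\in\mathcal C$, and an index $j$ with $(Le)_j\notin\mathbb Z[1/d]$. Let $g$ be the denominator of $(Le)_j$.

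The iterate $u^k$ is one of at most $3^{Nk}$ affine functions whose linear parts have entries in $d^{-k-1}\mathbb Z$. For each of them, the derivative of $(u^k-Lx)_j$ along $e$ is at least $1/(gd^{k+1})$ in absolute value. On any line $x_0+te$, the set of $t$ with $|(u^k-Lx)_j|\le\lambda^k$ therefore has measure at most $2gd\,(3^Nd\lambda)^k$. This is summable for $\lambda<3^{-N}/d$. The Borel–Cantelli lemma and Fubini's theorem give the result. ■

**5.3. Total variation.** For denoising with the anisotropic total variation, the unconstrained problem has only small denominators.

**Corollary 5.3.** *For every simple graph on $n$ vertices, a shrinkage iteration whose bit size and number of steps are polynomial in $n$ computes the exact minimizer of*

$$\mu\sum_{\text{edges }ij}|u_i-u_j|+\tfrac12\|u-f\|_2^2$$

*for all $\|f\|_\infty\le1$ and $0\le\mu\le1$.*

*Proof.* Extend the solution map evenly in $\mu$. For $\mu\ge0$, fix the signs of $u_i-u_j$ on the edges. The optimality conditions then define a polyhedral cone, with coefficients $0,\pm1$, in $f$, $\mu$, $u$, and the edge multipliers. Its projection onto $(f,\mu)$ is described by inequalities of polynomial bit length [19, Chapter 10]. We take these projections, and their reflections, as pieces.

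Let $I$ be a connected component of the subgraph of edges with sign zero. Summing the optimality conditions over $I$ shows that $u$ has the value $(\sum_{i\in I}f_i+\mu z)/|I|$ on $I$, where $z$ is an integer fixed by the signs and $|z|\le n^2$. With (A3), this proves that the family is tractable and that $\Delta$ divides $n!$. Theorem 3.5 applies. ■

## 6. Conclusion.

The size of a rational shrinkage iteration that solves an ℓ₁ problem exactly is determined, up to polynomials, by the integer $\Delta$. For general data, the exact subproblem solver in Bregman iteration cannot be replaced by a shrinkage iteration of polynomial bit size. It can be replaced by one of polynomial arithmetic size exactly when the Shub–Smale hypothesis fails. For sparse signals measured by random quantized matrices, and for anisotropic total variation denoising, matrix-vector products and shrinkages do suffice.

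Two questions remain open. We have no superpolynomial lower bound for unrestricted real coefficients, and by section 3.5 such a bound for integer $A$ would separate $\mathrm P_{\mathbb C}$ from $\mathrm{NP}_{\mathbb C}$. We also do not know whether the exact recovery in Theorem 4.1 is possible at a cost close to that of the usual approximate solvers.
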